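# Existence of Fixed Points for Riemannian Learning in Multi-Player Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantum game, several players act on parts of one shared state. In the Extended Eisert–Wilkens–Lewenstein (EEWL) game of Habibi and Maghsudi, each player mixes a fixed number of unitary actions. Their Unitary Strategy Matrix Exponential Algorithm (USMEA) trains these mixtures with Riemannian gradient steps and softmax weights. In this paper, we ask which shared states, and how many actions, guarantee a fixed point for all payoffs. With one action per player, a pure state gives this guarantee exactly when it is unentangled. For mixed states, the dividing line is zero discord. We prove this for states with nondegenerate marginals, and for all states if one uncorrelated player may join. We then show that two actions always suffice when every player holds a qubit. With a qutrit, no number suffices: on one fixed separable two-player state, every bound on the number of actions admits a game without a fixed point. These results correct the existence theorem stated for USMEA.

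## I. Introduction

Learning in a game is a process in which players repeatedly adjust their decisions. Before asking whether the process converges, one needs to know that it has somewhere to stop. On compact convex strategy sets, Brouwer's theorem supplies such a point. Unitary groups are not convex and have Euler characteristic zero, so this argument is not available for quantum strategies.

Eisert, Wilkens, and Lewenstein introduced games in which players apply local unitaries to an entangled state [1]. Pure Nash equilibria can fail to exist in these games [2]. Equilibria return when arbitrary probability measures over unitaries are allowed [3]–[5]. For maximally entangled qubits, Landsburg used quaternions to reduce every mixed strategy to four actions [6]. Lin, Bulchandani, and Sondhi studied pure states that satisfy only the first-order equilibrium conditions, which they call Nash states [7]. Lowe observed in examples that discord changes the pure equilibria of constant-sum games [8].

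Habibi and Maghsudi fix the number of actions of each player and train them with USMEA [9]. Their Theorem 6 states that the iteration always has a fixed point, including when no Nash equilibrium exists. Its proof applies a convergence result for one player against frozen opponents to the joint dynamics. The statement is false in general, and Section VI gives a short two-qubit counterexample. This leads to our question: *which correlations, and how many actions, guarantee a fixed point whatever the payoffs are?*

The use of differential topology in games goes back at least to Ekeland [10]. Oszmaniec, Suwara, and Sawicki used the Hopf–Samelson theorem to distinguish classically correlated states by the nonzero Euler characteristic of their local unitary orbits [11], [12]. Existence for those states follows from this topology. The converse does not, because payoff operators produce only a finite-dimensional family of vector fields. Recent homological barriers to learning concern attraction to first-order equilibria on convex sets, where existence is automatic [13].

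**Our contributions:**

- We show that, with one action per player, the guarantee characterizes classical states. This holds for pure states and for states with nondegenerate marginals. It holds for every state if one uncorrelated player may be added.
- We prove that two actions per qubit suffice for every state, every temperature, and any number of players.
- We construct a state of a qutrit and one classical partner for which no number of actions suffices.

Section II fixes notation, and Sections III and IV describe the model and the algorithm. Section V states the results, Section VI gives examples, and Section VII concludes. The theorems are proved in the Supplementary Material.

## II. Notations

### A. Quantum game notations

There are $N\ge2$ players. Player $i$ holds $\mathbb C^{d_i}$, and $d=\prod_i d_i$. Product basis vectors are labeled by strings $x=(x_1,\dots,x_N)$, and $(a;x_{-i})$ is the string with $x_i$ replaced by $a$. The marginal of player $i$ is $\rho_i=\operatorname{Tr}_{-i}\rho$. It is *nondegenerate* if its eigenvalues are distinct.

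Local operators are extended by the identity. We write $\mathbf H_i=\operatorname{diag}(1,\dots,d_i)$ on player $i$, $\mathbf X,\mathbf Y,\mathbf Z$ for the Pauli matrices, and $\mathrm i$ for the imaginary unit.

Player $i$ is *classical* in $\rho$ if $\rho=\sum_a|a\rangle\langle a|\otimes\tau_a$ for some orthonormal basis $\{|a\rangle\}$ of $\mathbb C^{d_i}$. The state is *classical*, or has zero discord, if every player is classical. Equivalently, it is diagonal in a product of local orthonormal bases. A pure state is classical exactly when it is a product state.

### B. Riemannian manifolds

The unitary group $\mathcal U(n)$ carries the Frobenius metric. We use three standard facts.

1. A continuous self-map of a compact triangulable space has a fixed point if it is homotopic to the identity and the Euler characteristic $\chi$ is nonzero (Lefschetz, see [14]).
2. The flag manifold $\mathrm{Fl}_n=\mathcal U(n)/\mathcal U(1)^n$ has $\chi=n!$. The Grassmannian $\mathrm{Gr}$ of planes in $\mathbb R^4$ is doubly covered by $S^2\times S^2$, so it has $\chi=2$.
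3. A semialgebraic set is a finite union of smooth semialgebraic manifolds. If a polynomial map has rank at most $r$ on each of them, its image has dimension at most $r$. A semialgebraic subset of $\mathbb R^r\times\mathbb R^r$ of dimension at most $r$ has a finite fiber over almost every point of the first factor [15].

## III. Model

**Definition 1** ([9]). An EEWL game consists of an initial state $\rho_0$, Hermitian payoff operators $\mathbf R_1,\dots,\mathbf R_N$, and numbers of actions $m_1,\dots,m_N\ge1$. If the players apply $\mathbf U=\mathbf U^{(1)}\otimes\dots\otimes\mathbf U^{(N)}$, the final state is $\rho=\mathbf U\rho_0\mathbf U^\dagger$, and player $i$ receives $r^{(i)}=\operatorname{Tr}(\mathbf R_i\rho)$.

The possible final states form the local unitary orbit $\mathcal O$ of $\rho_0$.

**Mixed Strategy Setup:** Player $i$ chooses unitaries $\mathbf U^{(i)}_1,\dots,\mathbf U^{(i)}_{m_i}$, with repetitions allowed, and probabilities $p^{(i)}_j$. The players randomize independently. The per-action payoff $\ell^{(i)}(\mathbf U)$ is the expected payoff of player $i$ from $\mathbf U\in\mathcal U(d_i)$ against the other players' mixtures.

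## IV. USMEA Algorithm

Fix a temperature $T>0$ and step sizes $\eta_i>0$. In one sweep, the players take turns. Player $i$ performs
$$
\mathbf U^{(i)}_j\leftarrow e^{\eta_i\mathbf G^{(i)}_j}\mathbf U^{(i)}_j,
\qquad\text{then}\qquad
p^{(i)}_j\propto e^{\ell^{(i)}(\mathbf U^{(i)}_j)/T}.
\tag{1}
$$
Here $\mathbf G^{(i)}_j$ is $p^{(i)}_j$ times the skew-Hermitian Riemannian gradient of $\ell^{(i)}$ at $\mathbf U^{(i)}_j$.

**Definition 2.** A profile is a *fixed point* if every $\mathbf U^{(i)}_j$ is a critical point of $\ell^{(i)}$ and the probabilities are the softmax weights in (1).

These are the equations asserted to be solvable in [9, Theorem 6]. The step-size condition of [9] gives $\|\eta_i\mathbf G^{(i)}_j\|_F\le1/2$, so they describe exactly the profiles that a sweep leaves unchanged. With one action per player, they reduce to the first-order Nash conditions $\operatorname{Tr}_{-i}[\mathbf R_i,\rho]=0$.

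**Remark 1.** If there is no fixed point, then at that temperature and with these step sizes USMEA converges from no initialization. By compactness, the absence of fixed points persists under small changes of $\rho_0$, the payoffs, and $T$.

## V. Theoretical Analysis

We first give a sufficient condition for existence. We then prove converses for one action per player, and finally show that the condition does not extend from qubits to qutrits.

**Theorem 1** (Two actions suffice for qubits). Suppose that each player either is classical in $\rho_0$, or has $d_i=2$ and $m_i\ge2$. Then a fixed point exists for all payoff operators and all $T>0$.

**Remark 2.** A qubit action, up to phase, is a line in $\mathbb R^4$, and the space of lines has $\chi=0$. Two actions can span a plane, and the space of planes has $\chi=2$. The proof rests on this difference. The resulting fixed point need not be attracting or a Nash equilibrium.

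**Corollary 1.** Let $\rho_0$ be a pure state with vector $\sum_{a=0}^{r-1}\alpha_a|a\cdots a\rangle$ in some local bases. If at least two players have $m_i\ge r$, then a fixed point exists for all payoff operators and all $T>0$.

**Theorem 2** (One action detects quantum correlations). Let every player have one action, and consider the following statements.

- (a) The state $\rho_0$ is classical.
- (b) Every game on $\rho_0$ has a fixed point.
- (c) Every game on $\rho_0\otimes|0\rangle\langle0|$, with one additional player of any finite dimension, has a fixed point.

For every $\rho_0$, statements (a) and (c) are equivalent and imply (b). If $\rho_0$ is pure, or if all its marginals are nondegenerate, then all three are equivalent.

**Remark 3.** In the terminology of [7], the product states form the only local unitary orbit of pure states that contains a Nash state for every choice of observables.

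For the last result, let $\mathbf E=\operatorname{diag}(1,0,-1)$ and let $\mathbf J$ be the $3\times3$ all-ones matrix. On $\mathbb C^3\otimes\mathbb C^8$, define
$$
\rho_\star=\frac1{24}\Big[\mathbf I+\tfrac14\,\mathbf E\otimes\mathbf I+\tfrac14\,\mathbf J\otimes\big(|0\rangle\langle0|-\tfrac18\mathbf I\big)\Big].
\tag{2}
$$
The last two terms in the bracket are traceless and have total norm at most $29/32$, so $\rho_\star$ is a state. Player 2 is classical in it. In particular, it is separable.

**Theorem 3** (No number of actions suffices for a qutrit). For every integer $m\ge1$ and all $0<T_0\le T_1<\infty$, there are payoff operators on $\rho_\star$ for which no fixed point exists with any $m_1,m_2\le m$ and any $T\in[T_0,T_1]$.

**Remark 4.** The payoffs depend on $m,T_0,T_1$, while the state and the dimensions do not. By Carathéodory's theorem, a bounded number of actions with free probabilities represents every mixed strategy in these dimensions. Thus, for large $m$, these games have Nash equilibria within the allowed number of actions [3], although USMEA has no fixed point.

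## VI. Analysis of Examples

**A two-qubit game without a fixed point:** Take the EWL state $\cos(\gamma/2)|00\rangle+\mathrm i\sin(\gamma/2)|11\rangle$ with $0<\gamma\le\pi/2$, one action per player, and
$$
\mathbf R_1=\mathbf Z\otimes\mathbf Z,\qquad \mathbf R_2=\mathbf X\otimes\mathbf Z.
$$
Let $C$ be the $3\times3$ matrix of Pauli correlations of the final state. Local unitaries rotate its rows and columns, so $|\det C|=\sin^2\gamma$ throughout $\mathcal O$.

Player 1 receives $C_{zz}$ and is stationary exactly when $C_{xz}=C_{yz}=0$. Player 2 receives $C_{xz}$ and is stationary exactly when $C_{xx}=C_{xy}=0$. Together, these conditions make a row of $C$ vanish, which is impossible. By Theorem 1, a second action for each player restores a fixed point.

**A separable state:** The state $\frac23|00\rangle\langle00|+\frac13|1{+}\rangle\langle1{+}|$ has nondegenerate marginals and is not classical. By Theorem 2, it also supports a one-action game without a fixed point.

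**The experiments of Habibi and Maghsudi:** All four initial states in [9] have the form in Corollary 1 with $r=2$. Fixed points therefore exist in those games whenever every player has at least two actions.

## VII. Conclusion

The existence of USMEA fixed points depends on the correlations in the shared state and on the local dimensions. Classical states need one action, qubits need at most two, and no bound works for all games involving a qutrit.

We have not determined whether (b) implies (a) in Theorem 2 for mixed states with a degenerate marginal. For those states, our converse uses the additional player. We also leave open whether a single game can lack fixed points for all numbers of actions at once.

---

# Supplementary Materials

## S-I. Auxiliary Results

The first lemma lets one player evaluate a polynomial for the others. Auxiliary players that perform arithmetic are a standard device [16]. Here the device has to work at every critical point, including minima and saddles.

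Call a function $\mathbf F$ on $\mathbb C^k$ *multi-affine* if it is a sum of terms $\mathbf C\,a_1\cdots a_k$, where $\mathbf C$ is a constant Hermitian matrix or real number and $a_l\in\{1,\operatorname{Re}w_l,\operatorname{Im}w_l\}$. Form $\widehat{\mathbf F}$ by replacing these three choices of $a_l$ with the tensor factors $\mathbf Z_l,\mathbf X_l,\mathbf Y_l$, respectively, on the $l$th of $k$ qubits. Also set
$$
\mathbf Q(w)=\sum_{l=1}^k4^l\big(\mathbf Z_l+\operatorname{Re}w_l\,\mathbf X_l+\operatorname{Im}w_l\,\mathbf Y_l\big).
$$

**Lemma S-1.** Suppose that $|w_l|\le2$ for all $l$. The eigenvalues of $\mathbf Q(w)$ are simple and at least $1$ apart. For each unit eigenvector $\phi$, there is a real $\nu_\phi$ with $5^{-k/2}\le|\nu_\phi|\le1$ such that
$$
\langle\phi|\widehat{\mathbf F}|\phi\rangle=\nu_\phi\,\mathbf F(w)
$$
for every multi-affine $\mathbf F$.

**Proof:** Put $n_l=(1+|w_l|^2)^{1/2}\in[1,\sqrt5]$. The eigenvalues are $\sum_l s_l4^ln_l$ with $s_l=\pm1$. If two sign vectors last differ at $l$, their eigenvalues differ by at least $2\cdot4^l(1-\sqrt5/3)>1$. Each eigenvector is therefore a product state with Bloch vectors $s_l(\operatorname{Re}w_l,\operatorname{Im}w_l,1)/n_l$. Take $\nu_\phi=\prod_l s_l/n_l$. ∎

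Next, list the unordered pairs of strings that differ in at least two positions as $\{x^k,y^k\}$, $k=1,2,\dots$. For a real diagonal matrix $\mathbf D$ and $\delta,\epsilon\in(0,1)$, let $\Gamma(\mathbf D,\delta,\epsilon)$ be the one-action game with payoffs
$$
r^{(i)}=\operatorname{Tr}(\mathbf D\rho)+\epsilon\operatorname{Re}\Big(c_i\sum_kt_k\Big),
\qquad t_k=\delta^k\rho_{x^ky^k},\qquad c_i=e^{\mathrm i\pi i/N}.
$$
These are real linear functions of $\rho$, so they come from Hermitian operators. Let $\mathcal Z(\mathbf D)$ be the critical set of $\operatorname{Tr}(\mathbf D\rho)$ on $\mathcal O$.

**Lemma S-2.**

1. Every fixed point of $\Gamma(\mathbf D,\delta,\epsilon)$ satisfies
$$
|t_k|\le N\sum_{l\ne k}|t_l|\qquad\text{for all }k.
\tag{S1}
$$
2. Suppose that on $\mathcal Z(\mathbf D)$ the numbers $|\rho_{x^ky^k}|$ take finitely many values and never all vanish. Then $\Gamma(\mathbf D,\delta,\epsilon)$ has no fixed point for suitable $\delta,\epsilon$.

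**Proof:** (1) Let $i\ne j$ be positions where $x^k$ and $y^k$ differ. If player $i$ multiplies $|x^k_i\rangle$ by $e^{\mathrm i\theta}$, then $\operatorname{Tr}(\mathbf D\rho)$ is unchanged. Each $t_l$ is multiplied by $e^{\mathrm in_l\theta}$, where $n_l\in\{0,\pm1\}$ and $n_k=1$. Stationarity gives
$$
|\operatorname{Im}(c_it_k)|\le\sum_{l\ne k}|t_l|,
$$
and the same holds for $j$. Now (S1) follows from
$$
|\operatorname{Im}(c_it_k)|+|\operatorname{Im}(c_jt_k)|
\ge|t_k|\,\Big|\sin\frac{\pi(i-j)}N\Big|\ge\frac2N|t_k|.
$$

(2) Fix $\delta$ so small that, at every point of $\mathcal Z(\mathbf D)$, the first nonzero $t_k$ violates (S1). If fixed points existed along a sequence $\epsilon\to0$, a limit of their final states would lie in $\mathcal Z(\mathbf D)$ and satisfy (S1). ∎

The last lemma is the obstruction behind Theorem 3.

**Lemma S-3.** Let $1\le n\le m$. There are no angles $\theta_1,\dots,\theta_n$ such that
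$$
\cos2\theta_j+\beta\cos\theta_j=0\quad\text{for all }j,
\qquad
\beta=-2\,\mathbb E\cos\theta+4m\operatorname{Var}(\cos\theta),
\tag{S2}
$$
where the mean and variance use equal weights $1/n$.

**Proof:** Each $\cos\theta_j$ is a root of $g(x)=2x^2+\beta x-1$. If all of them equal $x$, then $\beta=-2x$ and $g(x)=-1$, a contradiction.

Otherwise both roots occur, with weights $p$ and $1-p$ satisfying $p(1-p)\ge1/(2m)$. The squared distance between the roots is $(\beta^2+8)/4\ge2$. Hence the variance is at least $1/m$, and $\beta\ge2$. Then $g(-1)=1-\beta<0$, so one root is below $-1$ and cannot be a cosine. ∎

## S-II. Proofs of the Main Results

### Proof of Theorem 1

**Step 1: Reduced variables.** Let each classical player repeat one unitary with equal probabilities. In that player's classical basis, all payoffs are invariant under right multiplication of this unitary by diagonal unitaries. The strategy is thus a point of $\mathrm{Fl}_{d_i}$.

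Each remaining player holds a qubit. As in [6], write an action, up to phase, as
$$
q_0\mathbf I+\mathrm i(q_1\mathbf X+q_2\mathbf Y+q_3\mathbf Z)
$$
with $q\in\mathbb R^4$ a unit vector. Conjugation by this matrix is linear in $qq^{\mathsf T}$. A mixture therefore affects the other players only through
$$
S_i=\sum_jp_jq_jq_j^{\mathsf T}\in\mathcal K,
$$
where $q_j$ now denotes the vector of the $j$th action and $\mathcal K$ is the convex set of real positive semidefinite $4\times4$ matrices of trace one.

The player's own per-action payoff is $q^{\mathsf T}A_iq$. The real symmetric matrix $A_i$ depends continuously on the other players' flags and matrices $S$. The critical actions are its unit eigenvectors.

**Step 2: A self-map.** Give each of these qubit players an auxiliary plane $P_i\in\mathrm{Gr}$, identified with its orthogonal projector. Let $\mathcal X$ be the product of all the flag manifolds and Grassmannians. Then $\chi(\mathcal X)>0$.

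For $x\in\mathcal X$ and $S=(S_i)$, define $V(x,S)\in T_x\mathcal X$ as follows. On a flag factor, take the gradient of its owner's payoff. On a Grassmannian factor, take the gradient of $P\mapsto\operatorname{Tr}(PA_i)$ at $P_i$. The latter vanishes exactly when $A_i$ preserves $P_i$.

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the compression of $A_i$ to $P_i$, with orthonormal eigenvectors $e_1,e_2$. For $\epsilon>0$, set
$$
\Sigma_i=\frac{n\,e^{\lambda_1/T}e_1e_1^{\mathsf T}+e^{\lambda_2/T}e_2e_2^{\mathsf T}}{n\,e^{\lambda_1/T}+e^{\lambda_2/T}},
\qquad
n=1+(m_i-2)\min\Big\{1,\frac{\lambda_1-\lambda_2}\epsilon\Big\}.
$$
This is continuous in $(x,S)$, because $\Sigma_i-P_i/2\to0$ as $\lambda_1-\lambda_2\to0$.

Choose $t>0$ such that $t\max\|V\|$ is below the injectivity radius of $\mathcal X$. The map
$$
(x,S)\longmapsto\big(\operatorname{Exp}_x(tV(x,S)),\,(\Sigma_i)\big)
$$
is homotopic to the identity, since $\mathcal K$ is convex. Its domain has Euler characteristic $\chi(\mathcal X)$, so it has a fixed point. At that point, $V=0$ and $S_i=\Sigma_i$.

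**Step 3: Recovering the actions.** Let $\epsilon\to0$ along a sequence for which these points converge. In the limit, $V=0$, and $S_i$ is supported on the $A_i$-invariant plane $P_i$.

If $\lambda_1>\lambda_2$ in the limit, then eventually $n=m_i-1$. So $S_i$ is realized by $m_i-1$ copies of $e_1$ and one copy of $e_2$, with softmax weights.

If $\lambda_1=\lambda_2$, all unit vectors of $P_i$ are critical and have equal payoff. The elements of $\mathcal K$ supported on $P_i$ form a disc whose boundary consists of the matrices $qq^{\mathsf T}$. The set of averages of $m_i\ge2$ boundary points is connected and rotation invariant, and it contains the center and the boundary. It is therefore the whole disc. So $S_i$ is realized by $m_i$ critical actions with equal weights, which are their softmax weights.

These choices, together with the limiting flags, satisfy Definition 2. ∎

### Proof of Corollary 1

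We use dephasing mixtures, as in the mixed equilibrium of [4]. Let $(\mathbf U^{(i)})$ be a one-action fixed point for the same payoffs on the classical state
$$
\sigma=\sum_a|\alpha_a|^2|a\cdots a\rangle\langle a\cdots a|.
$$
Two players with $m_i\ge r$ use the actions $\mathbf U^{(i)}\boldsymbol\Omega_i^{\,j}$, $0\le j<m_i$, where $\boldsymbol\Omega_i|a\rangle=e^{2\pi\mathrm ia/m_i}|a\rangle$. The others repeat $\mathbf U^{(i)}$. All probabilities are uniform.

Averaging over the powers of either $\boldsymbol\Omega_i$ turns $\rho_0$ into $\sigma$. Every player faces at least one of these two players, and so has the same per-action payoff as on $\sigma$. That function is invariant under right multiplication by diagonal unitaries. Hence each player's actions are critical and have equal payoffs. ∎

### Proof of Theorem 2

Theorem 1 shows that (a) implies (b) and (c). For the converses, assume that $\rho_0$ is not classical. Then $\mathcal O$ contains no diagonal matrix.

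**Step 1: Statement (c) fails.** Let $w(\rho)\in\mathbb C^k$, with $k=\binom d2$, list the entries of $\rho$ above the diagonal. There is a real linear map $\mathbf F_i$ with $\mathbf F_i(w(\rho))=\mathrm i[\mathbf H_i,\rho]$.

Give the additional player dimension $2^k$, and denote that player's final vector by $\phi$. Let this player receive $\langle\phi|\mathbf Q(w(\rho))|\phi\rangle$. This comes from a Hermitian operator, because $\mathbf Q(w(\rho))$ is affine in $\rho$. Give each player $i\le N$ the payoff operator $\widehat{\mathbf F}_i$.

At a fixed point, $\phi$ is an eigenvector of $\mathbf Q(w(\rho))$. By Lemma S-1, the derivative of player $i$'s payoff along the generator $\mathrm i\mathbf H_i$ is
$$
\nu_\phi\operatorname{Tr}\big(\mathbf F_i(w(\rho))\,\mathrm i[\mathbf H_i,\rho]\big)=\nu_\phi\|[\mathbf H_i,\rho]\|_F^2.
$$
Thus $\rho$ commutes with every $\mathbf H_i$ and is diagonal, a contradiction.

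**Step 2: Statement (b) fails for pure states.** Identify diagonal matrices with $\mathbb R^d$, and let $\mu(\rho)$ be the diagonal of $\rho$. Consider the semialgebraic set
$$
\mathcal C=\{(\mathbf D,\rho):\rho\in\mathcal Z(\mathbf D)\}.
$$
On every smooth manifold contained in $\mathcal C$, criticality makes the form $\sum_xD_x\,\mathrm d\mu_x$ vanish. Its exterior derivative $\sum_x\mathrm dD_x\wedge\mathrm d\mu_x$ vanishes as well. The differential of $(\mathbf D,\rho)\mapsto(\mathbf D,\mu(\rho))$ therefore has isotropic image in the symplectic space $\mathbb R^{2d}$, so its rank is at most $d$.

By Section II-B, there is a $\mathbf D$ for which $\mu$ takes finitely many values on $\mathcal Z(\mathbf D)$. For pure states, $|\rho_{xy}|^2=\mu_x\mu_y$, so all the moduli $|\rho_{xy}|$ take finitely many values there.

Suppose that all $\rho_{x^ky^k}$ vanish at some point of $\mathcal O$. Then any two strings in the support of its state vector differ in at most one position. Such strings all agree outside one common position, so the vector is a product, which is excluded. Lemma S-2(2) now applies.

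**Step 3: Statement (b) fails for nondegenerate marginals.** Take $\mathbf D=\sum_i\mathbf H_i$. Then $\mathcal Z=\mathcal Z(\mathbf D)$ consists of the states in $\mathcal O$ with diagonal marginals. By nondegeneracy, any two of them differ by local permutations and local diagonal unitaries. If one of them has a nonzero entry at some pair $\{x^k,y^k\}$, then all do, and Lemma S-2(2) applies.

It remains to treat the case in which $\sigma_{x^ky^k}=0$ for all $k$ and all $\sigma\in\mathcal Z$. For $(x,y)=(x^k,y^k)$, define
$$
u_{k,i}=\sigma_{(y_i;x_{-i}),\,y}-\sigma_{x,\,(x_i;y_{-i})}.
$$
If $\mathbf W$ acts on player $i$ and has zero diagonal, expanding the commutator gives
$$
[\mathbf W,\sigma]_{xy}=W_{x_iy_i}\,u_{k,i}.
\tag{S3}
$$

The number $u_{k,i}$ vanishes unless $x$ and $y$ differ in exactly two positions, one of which is $i$. A local diagonal unitary multiplies both of its terms by the same phase. So $|u_{k,i}|$ takes finitely many values on $\mathcal Z$.

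At each $\sigma\in\mathcal Z$, some $u_{k,i}$ is nonzero. Otherwise, for $a\ne b$, the entry $\sigma_{(a;x_{-j}),(b;x_{-j})}$ would be independent of $x_{-j}$. Its sum over $x_{-j}$ is $(\sigma_j)_{ab}=0$, so $\sigma$ would be diagonal.

Now let $\rho$ be the final state at a fixed point of $\Gamma(\mathbf D,\delta,\epsilon)$, with $\epsilon$ small. The constants below do not depend on $\delta$ or $\epsilon$. Stationarity gives $[\mathbf H_i,\rho_i]=O(\epsilon)$. Since $\rho_i$ has a fixed simple spectrum, we can write
$$
\rho=e^{\mathbf V}\sigma e^{-\mathbf V},\qquad \sigma\in\mathcal Z,\qquad \mathbf V=\sum_i\mathbf V_i,
$$
where $\mathbf V_i=O(\epsilon)$ acts on player $i$, is skew-Hermitian, and has zero diagonal.

Put $\kappa^{(i)}_{ab}=(a-b)\big((\sigma_i)_{aa}-(\sigma_i)_{bb}\big)$, which is real and nonzero for $a\ne b$. By (S3), stationarity along a skew-Hermitian $\mathbf W$ with zero diagonal and norm at most one reads
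$$
2\sum_{a<b}\kappa^{(i)}_{ab}\operatorname{Re}\big(W_{ab}\overline{(V_i)_{ab}}\big)
=\epsilon\operatorname{Re}\Big(c_i\sum_l\delta^lW_{x^l_iy^l_i}u_{l,i}\Big)+O(\epsilon^2).
\tag{S4}
$$

Let $k$ be the least index for which some $u_{k,\cdot}$ is nonzero. Let $i,j$ be the two positions where $x^k$ and $y^k$ differ, and let $\kappa_i,\kappa_j$ be the corresponding coefficients. Equation (S4) gives $\mathbf V=O(\epsilon\delta^k+\epsilon^2)$ and
$$
(V_i)_{x^k_iy^k_i}=\frac{\epsilon\delta^k\,\overline{c_iu_{k,i}}}{2\kappa_i}+O(\epsilon\delta^{k+1}+\epsilon^2),
$$
and likewise for $j$. Substituting into $\rho=\sigma+[\mathbf V,\sigma]+O(\epsilon^2)$ and using (S3), we obtain
$$
t_k=\frac{\epsilon\delta^{2k}}2\Big(\bar c_i\frac{|u_{k,i}|^2}{\kappa_i}+\bar c_j\frac{|u_{k,j}|^2}{\kappa_j}\Big)+O(\epsilon\delta^{2k+1}+\epsilon^2),
$$
while $t_l=O(\epsilon\delta^{2k+1}+\epsilon^2)$ for $l\ne k$.

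The bracket takes finitely many values. It is nonzero because $c_i$ and $c_j$ are linearly independent over $\mathbb R$. Choosing first $\delta$ and then $\epsilon$ small enough contradicts (S1). ∎

### Proof of Theorem 3

The game has two large parameters, $L$ and $K$. The first confines the qutrit's actions to tori. The second confines almost all of the probability to a circle, where Lemma S-3 applies.

**Step 1: The game.** Let player 1 apply $\mathbf U$, and let player 2 send $|0\rangle$ to $\phi$. Put
$$
\xi=\mathbf U(1,1,1)^{\mathsf T},\qquad
\zeta(\mathbf U)=(\xi_1\bar\xi_3,\ \xi_2\bar\xi_3,\ \xi_1\bar\xi_2),\qquad
h(\mathbf U)=\operatorname{Tr}(\mathbf E\mathbf U\mathbf E\mathbf U^\dagger).
$$
Since $\xi^\dagger\xi=3$, we have $|\zeta_l|\le3/2$, and every real affine function of $\zeta$ equals $\xi^\dagger\mathbf C\xi$ for some Hermitian $\mathbf C$. For traceless Hermitian $\mathbf M$, equation (2) gives
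$$
\operatorname{Tr}\big((\mathbf C\otimes\mathbf M)\rho\big)=\tfrac1{96}\,\xi^\dagger\mathbf C\xi\,\langle\phi|\mathbf M|\phi\rangle,
\qquad
\operatorname{Tr}\big((\mathbf E\otimes\mathbf I)\rho\big)=\tfrac1{12}h(\mathbf U).
\tag{S5}
$$

Let $c=1+\mathrm i$. For $w\in\mathbb C^3$, write $\tau=\operatorname{Re}w_3$ and define
$$
b=-2\operatorname{Re}w_2+2m\big[\tau+K\tau\operatorname{Im}(cw_1)-K\operatorname{Im}(cw_2)-2\operatorname{Re}w_1\operatorname{Re}w_2\big],
$$
$$
f_w(\zeta)=K\operatorname{Re}\zeta_3+\operatorname{Re}(c\zeta_2)-\tau\operatorname{Re}(c\zeta_1)+K^{-1}b\operatorname{Im}\zeta_1.
$$
The function $f_w(\zeta)$ is multi-affine in $w$ and real linear in $\zeta$. The substitution of Lemma S-1, applied to $w$, gives a traceless Hermitian $8\times8$ matrix $\widehat f(\zeta)$. By (S5), there are Hermitian payoff operators with
$$
r^{(1)}=L\,h(\mathbf U)+\langle\phi|\widehat f(\zeta(\mathbf U))|\phi\rangle,
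\qquad
r^{(2)}=L\,\langle\phi|\mathbf Q(\zeta(\mathbf U))|\phi\rangle.
$$

**Step 2: Reduction to a torus.** Fix $K$. Suppose that fixed points exist for arbitrarily large $L$, with $m_1,m_2\le m$ and $T\in[T_0,T_1]$. Write $(\mathbf U_j,p_j)$ for player 1's mixture, and put $w=\sum_jp_j\zeta(\mathbf U_j)$.

Player 2's vectors are eigenvectors of $\mathbf Q(w)$. By Lemma S-1 and the softmax rule, the highest eigenvector in use carries total probability at least $1-me^{-L/T_1}$. Since $5^{-3/2}>1/12$, for large $L$ we have
$$
\ell^{(1)}(\mathbf U)=L\,h(\mathbf U)+\nu f_w(\zeta(\mathbf U)),\qquad \tfrac1{12}\le|\nu|\le1.
$$

Criticality of $\mathbf U_j$ gives $[\mathbf E,\mathbf U_j\mathbf E\mathbf U_j^\dagger]=O(L^{-1})$. The off-diagonal entries of $\mathbf U_j\mathbf E\mathbf U_j^\dagger$ are thus $O(L^{-1})$. Its spectrum is simple, so its diagonal is within $O(L^{-2})$ of a permutation of $(1,0,-1)$. Consequently,
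$$
L\,h(\mathbf U_j)=Ln_j+O(L^{-1})
$$
for integers $n_j$.

Pass to a subsequence on which $m_1,m_2$ and the $n_j$ are constant, and $T,\nu,\mathbf U_j,p_j$ converge. Each limiting $\mathbf U_j$ is a permutation matrix times a diagonal unitary, so $\zeta(\mathbf U_j)$ lies on the torus
$$
\mathbb T=\{\zeta:|\zeta_1|=|\zeta_2|=1,\ \zeta_3=\zeta_1\bar\zeta_2\}.
$$
Left multiplication by diagonal unitaries preserves $h$ and changes the phases of $\xi$ freely. Hence these limit points are critical for $f_w$ on $\mathbb T$.

Actions with nonmaximal $n_j$ have limiting probability zero, and we discard them. What remains is a list of at most $m$ critical points $\zeta^j$ of $f_w|_{\mathbb T}$ with
$$
p_j\propto e^{\nu f_w(\zeta^j)/T},\qquad w=\sum_jp_j\zeta^j,\qquad \tfrac1{12}\le|\nu|\le1,\qquad T\in[T_0,T_1].
\tag{S6}
$$
It suffices to show that (S6) has no solution for large $K$.

**Step 3: Reduction to a circle.** Suppose that (S6) has solutions for arbitrarily large $K$. The constants below depend only on $m,T_0,T_1$. Write $\zeta_1=e^{\mathrm i\theta}$ and $c\zeta_1=u+\mathrm iv$. Then
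$$
u=\cos\theta-\sin\theta,\qquad v=\cos\theta+\sin\theta,\qquad v'=u,\qquad uv=\cos2\theta.
$$

On $\mathbb T$, the part of $f_w$ that involves $\zeta_2$ is $\operatorname{Re}\big((K+c\zeta_1)\bar\zeta_1\zeta_2\big)$. Every critical point therefore has a sign $s=\pm1$ such that
$$
\bar\zeta_1\zeta_2=s\,\frac{K+u-\mathrm iv}{|K+u+\mathrm iv|}=s\Big(1-\frac{\mathrm iv}K\Big)+O(K^{-2}).
\tag{S7}
$$
Its angle $\theta$ is critical for
$$
g_s(\theta)=s\,|K+u+\mathrm iv|-\tau u+K^{-1}b\sin\theta,
$$
and the value of $f_w$ there is $g_s(\theta)$.

The definition of $b$ gives $b=O(K)$, so $g_s=sK+O(1)$. If both signs occur, the points with $\nu s<0$ have total probability $O(e^{-K/(6T_1)})$. Thus one sign $s$ carries all but an exponentially small probability. Let $\mathbb E$ and $\operatorname{Var}$ refer to the distribution conditioned on this sign.

For points of this sign, (S7) gives
$$
\operatorname{Re}\zeta_3=s+O(K^{-2}),\qquad \operatorname{Re}\zeta_2=s\cos\theta+O(K^{-1}),
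$$
$$
K\big(s\operatorname{Im}(c\zeta_1)-\operatorname{Im}(c\zeta_2)\big)=s\cos2\theta+O(K^{-1}).
$$
Averaging yields $\tau=s+O(K^{-2})$ and $b=s\beta+O(K^{-1})$, where
$$
\begin{aligned}
\beta&=-2\,\mathbb E\cos\theta+2m\big[1+\mathbb E\cos2\theta-2(\mathbb E\cos\theta)^2\big]\\
&=-2\,\mathbb E\cos\theta+4m\operatorname{Var}(\cos\theta).
\end{aligned}
$$

The expansion $|K+u+\mathrm iv|=K+u+v^2/(2K)+O(K^{-2})$ holds uniformly in $\theta$, together with its first derivative. In the same sense,
$$
s\,g_s(\theta)=K+\frac1K\Big(\frac{v^2}2+\beta\sin\theta\Big)+O(K^{-2}).
$$
The values of $f_w$ at points of sign $s$ therefore differ by $O(K^{-1})$, so their conditional probabilities tend to equal weights. Differentiating shows that each of their angles satisfies
$$
\cos2\theta_j+\beta\cos\theta_j=O(K^{-1}).
$$
Along a subsequence, the number of these points is a constant $n\le m$ and their angles converge. The limit solves (S2), which contradicts Lemma S-3.

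Hence (S6) has no solution for large $K$. For such a $K$, Step 2 shows that the game has no fixed point once $L$ is large enough. ∎
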